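# Sparsest Input Selection for Controllability of Regular Descriptor Systems Within a Factor (1+o(1)) ln n

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper studies how well the sparsest input matrix with a prescribed feasible number of inputs can be approximated, subject to reachable or complete controllability of a regular descriptor system with $n$ states. As in earlier work, bases of the left eigenspaces are assumed available. The known ratio is $O(l_{\max}\log n)$, where $l_{\max}$ is the smallest feasible number of inputs. Firstly, a deterministic polynomial-time algorithm with ratio $(1+o(1))\ln n$ is given. Its leading constant is optimal unless P = NP. Secondly, a randomized algorithm with expected polynomial running time attains $\ln n+O(1)$. In both bounds, $n$ can be replaced by a parameter $\kappa$ that is at most the number of distinct eigenvalues, including the infinite one. Thirdly, limiting the number of inputs is shown to multiply the optimal sparsity by at most $\ln\kappa+O(1)$, and by $(1-o(1))\ln\kappa$ for some systems.

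**INDEX TERMS** Controllability, descriptor systems, input selection, approximation algorithms, matroids.

## I. INTRODUCTION

A basic design task for a large system is to make it controllable using few connections between inputs and states. Olshevsky [1] showed that, for $\dot x=Ax+Bu$ with a single input or with dedicated inputs, the least number of connections can be approximated within $O(\log n)$, and that this order is optimal unless P = NP.

The task is harder when eigenvalues are repeated and the number of inputs is limited. One must choose the actuated states and also distribute them among the inputs, in a way that suits all eigenspaces at once. The resulting generic rank function is not submodular [2], [3]. This paper shows that the problem nevertheless has the same approximation threshold as set cover.

*Related Work:* Zhang and Zhou [3] characterized the feasible sparsity patterns by independent matchings. They showed by example that limiting the inputs can increase the optimum, and gave a two-stage algorithm based on graph coloring. Zhang and Zhang [2] treated descriptor (singular) systems. Their main result [2, Theorem 4] is a two-step greedy algorithm with ratio $O(l_{\max}\log n)$. Here $l_{\max}$ is the smallest feasible number of inputs, which can be linear in $n$. We know of no better published ratio for general multiplicities. Ballotta and Joseph [4] study the different problem of selecting columns of a given input matrix, and [5] is a recent survey.

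Several classical ideas are used below: greedy covering [6], randomized rounding followed by repair [7], the growth of matroid rank under sampling [8], [9], and the classification of obstructions to a random matching by their size [10]. The new ingredient is a performance function that follows small and large obstructions separately, so that the same connections remove both kinds.

*Main Contributions:* The results assume a regular system, a feasible number of inputs, and available eigenbases. They involve a parameter $\kappa\le\min\{m,n/l_{\max}\}$, where $m$ is the number of distinct eigenvalues to be controlled.

1. A deterministic polynomial-time algorithm has ratio $\ln\kappa+O(1+(\ln\kappa)^{6/7})$ (Theorem 3). This removes the factor $l_{\max}$ from [2, Theorem 4]. The leading constant cannot be lowered unless P = NP (Theorem 1).
2. A randomized algorithm always achieves the ratio $\ln\kappa+67$ and has expected polynomial running time (Theorem 4).
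3. Both bounds hold even against the optimum with unlimited inputs. For that comparison, the term $\ln\kappa$ is unconditionally tight (Theorem 2).

Sections II and III contain the formulation and preliminaries, and Section IV the lower bounds. Section V treats systems with few inputs, and Section VI the general case. An example is discussed in Section VII, and Section VIII concludes.

*Notations:* $\|B\|_0$ counts the nonzero entries of $B$, $e_v$ is a standard basis vector, and $t^+=\max\{t,0\}$. The sets $V=\{1,\dots,n\}$ and $C=\{1,\dots,l\}$ index the rows (states) and the columns (inputs) of $B$.

## II. PROBLEM FORMULATION

The system under study is
$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$
with $E,A\in\mathbb R^{n\times n}$. It is assumed regular, that is, $\det(sE-A)\not\equiv0$. It is R-controllable if and only if $\operatorname{rank}[sE-A,B]=n$ for all $s\in\mathbb C$. It is C-controllable if and only if, in addition, $\operatorname{rank}[E,B]=n$ [2, Lemmas 1 and 2]. Fix either notion and call it controllability.

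**Problem 1:** Minimize $\|B\|_0$ over all $B\in\mathbb R^{n\times n}$ that make (1) controllable.

**Problem 2:** Given $l\le n$ for which a solution exists, minimize $\|B\|_0$ over all $B\in\mathbb R^{n\times l}$ that make (1) controllable.

Their optimal values satisfy $\mathrm{OPT}_1\le\mathrm{OPT}_2$.

## III. PRELIMINARIES

### A. GENERALIZED EIGENVALUES

For each distinct root $s_i$ of $\det(sE-A)$, take a matrix whose rows form a basis of the left null space of $s_iE-A$. For C-controllability with singular $E$, take one more such matrix for the left null space of $E$. Call these matrices the *modes* $X_1,\dots,X_m$, and assume $m\ge1$, since otherwise $B=0$ is optimal.

Let $X_i$ have $r_i$ rows, and put
$$N=\sum_i r_i,\qquad l_{\max}=\max_i r_i .$$
The finite eigenvalues contribute at most $\deg\det(sE-A)\le\operatorname{rank}E$ to $N$, so $N\le n$.

**Lemma 1 ([2, Lemma 3 and Section VI-A]):** System (1) is controllable if and only if every $X_iB$ has full row rank. Problem 2 is feasible if and only if $l\ge l_{\max}$.

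As in [2], [3], the modes are taken as given, with exact arithmetic on their entries. Our algorithms access them only through rank tests. For rational modes, the polynomial running times therefore also hold in the bit model.

### B. A LINEAR RELAXATION

Let $\rho_i(S)$ be the rank of the columns of $X_i$ indexed by $S\subseteq V$. Define
$$\tau=\min\Big\{\sum_{v\in V}z_v:\ z\ge0,\ \ \sum_{v\notin S}z_v\ge r_i-\rho_i(S)\ \text{ for all } i \text{ and } S\subseteq V\Big\},\tag{2}$$
and put $\kappa=N/\tau$. Separation for (2) is submodular minimization, so an optimal $z$ can be found in polynomial time [11].

**Lemma 2:** $l_{\max}\le\tau\le\mathrm{OPT}_1$ and $1\le\kappa\le\min\{m,n/l_{\max}\}$.

*Proof:* See the appendix. ■

### C. MATROID

A *link* is a pair $(v,c)\in V\times C$, and a *pattern* $G$ is a set of links. For $T\subseteq C$, let $G(T)$ be the set of states linked to some input in $T$. Define
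$$k_i(G,T)=r_i-\rho_i(G(T)),\qquad \delta_i(G,T)=k_i(G,T)-(l-|T|),\qquad d_i(G)=\max_{T\subseteq C}\delta_i(G,T).$$
The argument $G$ is omitted when it is clear. These functions are integer valued and nonincreasing in $G$. Since $\rho_i(G(T))$ is submodular in $T$, the function $\delta_i$ is supermodular in $T$. Since $r_i\le l$ and $\delta_i(C)\ge0$,
$$\delta_i(T)\le\min\{|T|,k_i(T)\},\qquad 0\le d_i\le r_i.\tag{3}$$

A matching in $G$ is *independent* for mode $i$ if its states index independent columns of $X_i$. By the Rado–Perfect theorem [12], the largest size of such a matching is
$$\min_{T\subseteq C}\{\rho_i(G(T))+l-|T|\}=r_i-d_i(G).$$
A largest one can be computed by matroid intersection [13].

**Lemma 3 (Completion):** From any pattern $G$, a feasible matrix $B$ for Problem 2 with $\|B\|_0\le|G|+\sum_i d_i(G)$ can be computed in deterministic polynomial time.

*Proof:* See the appendix. ■

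### D. EXPANDERS

**Lemma 4:** There is an absolute constant $l_0\ge8$ with the following property. For $l\ge l_0$ and $0<\eta<1$, one can construct deterministically, in time polynomial in $l$ and $1/\eta$, an undirected graph on $C$, with loops allowed, such that:

- every vertex has at most $100\eta^{-3}$ neighbors;
- every $T$ with $|T|>\eta l$ has a neighbor set $\Gamma(T)$ of size at least $(1-\eta)l$.

*Proof:* See the appendix. ■

## IV. COMPLEXITY ANALYSIS

Two lower bounds are stated first and then proved. The first one is the reduction of [1], applied to the tight set cover hardness of Dinur and Steurer [14].

**Theorem 1:** Fix $0<\varepsilon<1$ and $l\ge1$. Unless P = NP, no polynomial-time algorithm approximates Problem 2 within $(1-\varepsilon)\ln n$ for all large $n$. This holds even if $E=I$, $l_{\max}=l$, and $A$ and the modes are integer matrices.

**Theorem 2:** There is a sequence of systems with $E=I$, $l=l_{\max}$ and $\kappa\to\infty$ for which
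$$\mathrm{OPT}_2\ge(1-o(1))\,\mathrm{OPT}_1\ln\kappa .$$

*Proof of Theorem 1:* By [14, Corollary 1.5], for every $\varepsilon'>0$ it is NP-hard to approximate set cover within $(1-\varepsilon')\ln L$, where $L$ is the instance size. Take an instance with $h$ sets, $\nu$ elements, incidence matrix $F\in\{0,1\}^{\nu\times h}$ and optimum $\sigma$. Put $n_0=h+\nu+1$ and
$$W=\begin{bmatrix}I_h&0&\mathbf 1\\F&I_\nu&0\\0&0&1\end{bmatrix},\qquad A=I_l\otimes\big(W^{-1}\operatorname{diag}\{1,\dots,n_0\}W\big).$$
Here $\det W=1$, and the modes are $X_j=I_l\otimes w_j$, where $w_j$ is row $j$ of $W$.

Call $S\subseteq\{1,\dots,n_0\}$ *hitting* if it meets the support of every $w_j$. This means that $n_0\in S$ and that, for each element $j$, $S$ contains $h+j$ or the index of a set covering $j$. Thus the smallest hitting set has size $\sigma+1$, and any hitting set is readily converted into a cover that is no larger.

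If $B$ is feasible, no $X_jB$ has a zero row. Hence the nonzero rows of $B$ form a hitting set in each of the $l$ blocks. Conversely, $I_l\otimes\mathbf 1_S$ is feasible for every hitting $S$. So $\mathrm{OPT}_2=l(\sigma+1)$.

The sparsest block of a $(1-\varepsilon)\ln n$ approximation now gives a cover of size at most $(1-\varepsilon)(\sigma+1)\ln(ln_0)$. If $\sigma\le2/\varepsilon$, enumeration finds an optimal cover. Otherwise this size is at most $(1-\varepsilon/2)\sigma\ln(ln_0)$. Since $ln_0=O(L)$, the cited hardness gives P = NP. ■

*Proof of Theorem 2:* For a large integer $s$, put $U=\{1,\dots,s^2\}$, $b=\lfloor s\ln s\rfloor$ and $M=\lceil5sb\ln s\rceil$. A uniformly random $s$-subset of $U$ avoids a fixed $b$-subset with probability at least
$$\Big(1-\frac{\ln s}{s-1}\Big)^s=\frac{1+o(1)}{s}\ge\frac1{2s}.$$
Since $s^{2b}e^{-M/(2s)}<1$, there are $s$-subsets $S_1,\dots,S_M$ of $U$ such that no set of at most $b$ elements meets all of them.

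Take as states the elements of $U$ and the pairs $(i,v)$ with $v\in S_i$. The vectors $e_v^T$ for $v\in U$, together with $e_v^T+e_{(i,v)}^T$ for $v\in S_i$, form a basis. Let $A$ have them as left eigenvectors, with eigenvalues $v$ and $s^2+i$ respectively. Then $l_{\max}=s$ and $N=n=s^2+Ms$.

The modes $e_v^T$ force $z_v\ge1$ on $U$, and dedicated inputs on $U$ are feasible for Problem 1. Hence $\tau=\mathrm{OPT}_1=s^2$ and $\kappa=1+M/s=\Theta(s\ln^2s)$.

Let $B$ be feasible with $l=s$. Its product with the mode of $s^2+i$ is square and invertible, so it has no zero column. Therefore the support of each column of $B$, projected to $U$ by $(i,v)\mapsto v$, meets every $S_i$. Each column thus has more than $b$ nonzero entries, and
$$\mathrm{OPT}_2\ge s^2\ln s=(1-o(1))\,\mathrm{OPT}_1\ln\kappa.\qquad■$$

## V. PERFORMANCE FUNCTIONS AND SOLUTIONS FOR FEW INPUTS

Fix an optimal $z$ in (2), and give the link $(v,c)$ the *weight* $z_v/l$. The weights sum to $\tau$. For a nonnegative, nonincreasing function $f$ of patterns, define its *drift* by
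$$\mathcal Df(G)=\sum_{(v,c)}\frac{z_v}{l}\big[f(G)-f(G\cup\{(v,c)\})\big].$$
The procedure $\mathrm{Greedy}(f,G_0)$ starts from $G_0$ and, while $f>\tau$, adds a link that lowers $f$ the most.

**Lemma 5:** Suppose that $\mathcal Df\ge\beta f$ on all patterns containing $G_0$, with $\beta>0$, and that $f(G_0)\le M\tau$, with $M\ge1$. Then $\mathrm{Greedy}(f,G_0)$ adds at most $1+(\tau/\beta)\ln M$ links.

*Proof:* By averaging, the best link lowers $f$ by at least $\beta f/\tau$. After $j$ iterations, $f\le M\tau e^{-\beta j/\tau}$. ■

All drift estimates below come from one observation.

**Lemma 6:** Fix $G$, a mode $i$, and sets $T'\subseteq T''\subseteq C$. There is a set of links of total weight at least $|T'|\,k_i(T'')/l$, each of which lowers $k_i(T)$ and $\delta_i(T)$ by one for every $T$ with $T'\subseteq T\subseteq T''$.

*Proof:* Let $S$ index the columns of $X_i$ that lie in the span of the columns indexed by $G(T'')$. Every link $(v,c)$ with $v\notin S$ and $c\in T'$ has the stated effect. By (2), $\sum_{v\notin S}z_v\ge k_i(T'')$. ■

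Take $T'=T''=T$, and write $t=|T|$ and $\delta=\delta_i(T)$. By (3),
$$t\,k_i(T)-l\delta=(t-\delta)(l-t)\ge0 .$$
Consequently,
$$\mathcal D\big(\delta_i(T)^+\big)\ge\delta_i(T)^+.\tag{4}$$

**Proposition 1:** Let $R(G)=\sum_i\sum_{T\subseteq C}\delta_i(G,T)^+$. Running $\mathrm{Greedy}(R,\emptyset)$ and then applying Lemma 3 takes time $2^l\,\mathrm{poly}(n)$ and gives a feasible $B$ with
$$\|B\|_0\le(\ln\kappa+l\ln2+2)\,\tau .$$

*Proof:* We have $R(\emptyset)\le2^lN=2^l\kappa\tau$, and $\mathcal DR\ge R$ by (4). So at most $1+\tau\ln(2^l\kappa)$ links are selected. At termination, $\sum_id_i\le R\le\tau$. The bound follows since $\tau\ge1$. ■

## VI. THREE-STEP GREEDY ALGORITHM AND RANDOMIZED ROUNDING FOR PROBLEM 2

### A. SMALL AND LARGE OBSTRUCTIONS

For large $l$, the function $R$ has too many terms. The generic rank used in [2], [3] amounts to using $\sum_id_i$ instead, but its drift can be very small.

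*Example 1:* Let $l\ge4$, and consider a mode $[I_l,0]$ with $z_1=\dots=z_l=1$ and $G=\{1,\dots,l-1\}^2$. Then $d=1$, and only the link $(l,l)$ lowers $d$, so $\mathcal Dd=1/l$. The value $\delta=1$ is attained at the small set $\{l\}$ and at the large set $C$. Each of these obstructions is removed by links of total weight one, but $d$ records no progress until both are gone.

This suggests following the two kinds separately. Put
$$p_i=\max_{|T|\le l/2}\delta_i(T)^+,\qquad q_i=\max_{|T|>l/2}\delta_i(T).$$
Both are nonnegative and nonincreasing in $G$, and $d_i=\max\{p_i,q_i\}$.

**Definition 1 (Separation):** Let $a$ be an integer with $1\le a\le l/4$. A pattern is *$a$-separated* for mode $i$ if $\delta_i(T)\le0$ whenever $a<|T|\le l-a$.

Adding links preserves this property.

**Lemma 7:**

(a) For every pattern, the links that lower $d_i$ have total weight at least $d_i^2/l$.

(b) Let the pattern be $a$-separated for mode $i$, and put $\gamma=1-(a-1)/l$. The links that lower $p_i$ have total weight at least $\gamma p_i$, and those that lower $q_i$ have total weight at least $\gamma q_i$.

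*Proof:* (a) Assume $d_i>0$. By supermodularity, the maximizers of $\delta_i$ are closed under union and intersection. Let $T'$ be the smallest one and $T''$ the largest. Each link of Lemma 6 lowers $\delta_i$ on all maximizers, and so lowers $d_i$ by integrality. By (3), $|T'|\ge d_i$ and $k_i(T'')\ge d_i$.

(b) Assume $p_i>0$. By separation, the maximizers in the definition of $p_i$ have size at most $a$. The union and intersection of two of them have size at most $2a\le l/2$, so both are again maximizers by supermodularity. The smallest maximizer $T'$ and the largest maximizer $T''$ satisfy
$$|T'|\ge p_i,\qquad k_i(T'')=p_i+l-|T''|\ge l-a+1 .$$
Lemma 6 now applies as in (a).

Assume $q_i>0$. The maximizers in the definition of $q_i$ have size greater than $l-a$. Any two intersect in more than $l-2a\ge l/2$ elements, so this family is also closed under union and intersection. This time $|T'|\ge l-a+1$ and $k_i(T'')\ge q_i$, and Lemma 6 applies again. ■

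### B. A THREE-STEP GREEDY ALGORITHM

The first two steps produce a small pattern that is separated for nearly all modes. The third step removes the remaining obstructions.

Let $K$ be the least positive integer with $2^{K^7}\ge\kappa$. Then
$$\ln\kappa\le K^7,\qquad K\le1+(\log_2\kappa)^{1/7}.\tag{5}$$
Put $\eta=1/(16K)$ and $a=\lceil2\eta l\rceil$. For a set $\mathcal I$ of modes, chosen in the algorithm, define
$$Q(G)=\sum_{i:\,d_i(G)>\eta l}r_i\,2^{d_i(G)},\qquad P(G)=\sum_{i\in\mathcal I}\sum_{j=0}^{K}\max\{p_i(G),\,q_i(G)-j\}.$$
The function $P$ has nearly the relative drift of $\sum_{i\in\mathcal I}(p_i+q_i)$. Its advantage is that it needs the value of $p_i$ only when $p_i$ is within $K$ of $d_i$, and in that range the value can be computed.

**Algorithm 1** A Three-Step Algorithm for Problem 2

**Require:** the modes, and $l\ge l_{\max}$

**Ensure:** a feasible $B\in\mathbb R^{n\times l}$

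- Solve (2). If $l<l_0K^6$, return the matrix of Proposition 1.
- **Step 1:** Set $G_1\leftarrow\mathrm{Greedy}(Q,\emptyset)$ and $\mathcal I\leftarrow\{i:d_i(G_1)\le\eta l\}$.
- **Step 2:** With the graph of Lemma 4, set $G_2\leftarrow\{(v,c'):(v,c)\in G_1,\ c'\in\Gamma(\{c\})\}$.
- **Step 3:** Set $G_3\leftarrow\mathrm{Greedy}(P,G_2)$.
- Return the completion of $G_3$ given by Lemma 3.

**Theorem 3:** Let (1) be regular, let its modes be given, and let $l_{\max}\le l\le n$. For either notion of controllability, Algorithm 1 runs in deterministic polynomial time and returns a feasible $B$ with
$$\|B\|_0\le\Big(\ln\kappa+O\big(1+(\ln\kappa)^{6/7}\big)\Big)\,\tau ,$$
where the implied constant is absolute. Since $\tau\le\mathrm{OPT}_2$ and $\kappa\le n$, it is a $(1+o(1))\ln n$ approximation for Problem 2.

Three intermediate results are needed. In all of them $l\ge l_0K^6\ge8K$, and hence
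$$1\le a\le\frac l{4K},\qquad \frac{a-1}l\le\frac1{8K}.\tag{6}$$

**Lemma 8:** We have $|G_2|=O(K^6\tau)$ and $\sum_{i\notin\mathcal I}r_i\le\tau$. Moreover, $G_2$ is $a$-separated for every $i\in\mathcal I$.

*Proof:* If $d_i>\eta l$, then by Lemma 7(a) links of total weight at least $\eta^2l$ lower $d_i$. Each of them at least halves the contribution of mode $i$ to $Q$. Thus $\mathcal DQ\ge(\eta^2l/2)Q$. Since $Q(\emptyset)\le2^l\kappa\tau$, Lemma 5 and (5) give
$$|G_1|\le1+\frac{2\tau}{\eta^2l}(l+\ln\kappa)\le1+512K^2(1+K)\tau .$$
Therefore $|G_2|\le100(16K)^3|G_1|=O(K^6\tau)$. Also $\sum_{i\notin\mathcal I}r_i\le Q(G_1)\le\tau$.

By construction, $G_2(T)=G_1(\Gamma(T))$. Let $i\in\mathcal I$ and $a<|T|\le l-a$. Then $|T|>\eta l$, and Lemma 4 yields
$$\delta_i(G_2,T)=\delta_i(G_1,\Gamma(T))+(l-|\Gamma(T)|)-(l-|T|)\le\eta l+\eta l-a\le0.\qquad■$$

**Lemma 9:** On every pattern containing $G_2$, we have $\mathcal DP\ge P/(1+2/K)$.

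*Proof:* Fix $i\in\mathcal I$ and write $f_j=\max\{p_i,q_i-j\}$. By Lemma 8 and (6), Lemma 7(b) applies with $\gamma\ge1-1/(8K)$.

If $p_i>q_i-j$, every link that lowers $p_i$ also lowers $f_j$, so $\mathcal Df_j\ge\gamma p_i=\gamma f_j$. If $p_i<q_i-j$, every link that lowers $q_i$ also lowers $f_j$, so $\mathcal Df_j\ge\gamma q_i\ge\gamma f_j$.

The equality $p_i=q_i-j$ holds for at most one $j$. For that $j$, the drift is nonnegative, and $f_j=p_i$ is a smallest one of the $K+1$ terms. Summing over $j$ and $i$ gives
$$\mathcal DP\ge\Big(1-\frac1{8K}\Big)\frac K{K+1}\,P=\frac{P}{1+9/(8K-1)}\ge\frac P{1+2/K}.\qquad■$$

**Lemma 10:** On every pattern containing $G_2$, the function $P$ can be evaluated in deterministic polynomial time.

*Proof:* Fix $i\in\mathcal I$ and drop the index. Since $\max\{p,q-j\}=\max\{p,d-j\}$ and $d$ is computable, it suffices to compute $\max\{p,d-K\}$.

For $Z\subseteq C$, let $T_Z$ be the smallest maximizer of $\delta$ among the subsets of $C\setminus Z$. It is contained in all other such maximizers. It is found in polynomial time by minimizing the submodular function $|T|-(l+1)\delta(T)$ over those subsets [11].

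Perform $a+1$ trials. Each starts with $Z=\emptyset$ and repeats the following while $|Z|<K$:

- If $|T_Z|\le l/2$, record $\delta(T_Z)$ and end the trial.
- Otherwise, add to $Z$ an element of $T_Z$ that has not been used in any trial so far.

An unused element always exists, since at most $(a+1)K\le2aK\le l/2$ elements are ever used, by (6). Each addition excludes all current maximizers, so $\delta(T_Z)\le d-|Z|$ throughout.

Let $\hat p$ be the maximum of $0$, $d-K$ and the recorded values. Every recorded value is at most $p$, so $\hat p\le\max\{p,d-K\}$. Equality is clear if $p\le\max\{0,d-K\}$.

Otherwise, separation shows that $p$ is attained at a set $T^*$ with $|T^*|\le a$. The $a+1$ trials use disjoint sets of elements, so one of them uses no element of $T^*$. In that trial, $\delta(T_Z)\ge p>d-K$ at all times, and $|Z|$ never reaches $K$. The trial therefore records a value at least $p$. Hence $\hat p=\max\{p,d-K\}$ in all cases. ■

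*Proof of Theorem 3:* Suppose that $l<l_0K^6$. Proposition 1 gives $\|B\|_0\le(\ln\kappa+O(K^6))\tau$. By (5), $l=O(1+(\log n)^{6/7})$, so the running time is polynomial.

Suppose that $l\ge l_0K^6$. We have $P(G_2)\le(K+1)N=(K+1)\kappa\tau$. By Lemmas 5 and 9, Step 3 adds at most $1+(1+2/K)\,\tau\ln((K+1)\kappa)$ links. The term of $P$ with $j=0$ is $d_i$, so Lemma 8 gives
$$\sum_id_i(G_3)\le P(G_3)+\sum_{i\notin\mathcal I}r_i\le2\tau .$$
By Lemma 3, Lemma 8 and (5), the output is feasible and
$$\|B\|_0\le O(K^6\tau)+1+\Big(1+\frac2K\Big)\tau\ln((K+1)\kappa)+2\tau=\big(\ln\kappa+O(K^6)\big)\tau .$$
Each greedy call has at most $nl$ iterations and tests at most $nl$ links in each. Both $Q$ and $P$ can be evaluated in polynomial time, the latter by Lemma 10.

In both cases, $K^6=O(1+(\ln\kappa)^{6/7})$ by (5). ■

### C. A RANDOMIZED ROUNDING ALGORITHM

A random pattern becomes separated without the help of an expander. This gives a simpler algorithm whose lower-order term is a constant.

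**Algorithm 2** A Randomized Algorithm for Problem 2

**Require:** the modes, and $l\ge l_{\max}$

**Ensure:** a feasible $B\in\mathbb R^{n\times l}$

1. Solve (2), and choose a rational $\alpha\in[\ln\kappa+64,\ \ln\kappa+65]$.
2. Put each link $(v,c)$ in $G$ independently with probability $\min\{1,\alpha z_v/l\}$.
3. If $|G|+\sum_id_i(G)>(\alpha+2)\tau$, discard $G$ and return to line 2.
4. Return the completion of $G$ given by Lemma 3.

**Theorem 4:** Under the assumptions of Theorem 3, Algorithm 2 runs in expected polynomial time and returns a feasible $B$ with $\|B\|_0\le(\ln\kappa+67)\tau$. In particular,
$$\mathrm{OPT}_2\le(\ln\kappa+67)\,\mathrm{OPT}_1 .$$

For $\alpha\ge0$, let $\widetilde G_\alpha$ contain each link $(v,c)$ independently with probability $1-e^{-\alpha z_v/l}$.

**Lemma 11:** For every mode $i$ and every $\alpha\ge0$, we have $\mathbb E\,d_i(\widetilde G_\alpha)\le r_i\,e^{64-\alpha}$.

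*Proof:* Drop the index $i$. View $\widetilde G_\alpha$ as the state at time $\alpha$ of a finite Markov chain in which the link $(v,c)$ arrives at rate $z_v/l$. The forward equation reads
$$\frac{\mathrm d}{\mathrm d\alpha}\,\mathbb Ef(\widetilde G_\alpha)=-\mathbb E\,\mathcal Df(\widetilde G_\alpha).\tag{7}$$
By (4) and (7), $\mathbb E\,\delta(T)^+\le re^{-\alpha}$ for each $T$. Summing over $T$ proves the lemma for $l<8$. For $\alpha\le61$ it follows from $d\le r$.

Now let $l\ge8$ and $\alpha\ge61$. In this proof, put
$$\epsilon=\epsilon(\alpha)=2e^{1-\alpha/16}\le\tfrac18,\qquad a=\lceil\epsilon l\rceil\le l/4 .$$

We first bound the probability that separation fails. Let $|T|=t$ with $a<t\le l-a$, and put $s=l-t+1$. Then $\delta(T)>0$ if and only if $k(T)\ge s$. When $k(T)\ge s$, Lemma 6 gives
$$\mathcal D\binom{k(T)}s\ge\frac{t\,k(T)}l\binom{k(T)-1}{s-1}=\frac{ts}l\binom{k(T)}s ,$$
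and otherwise the first and last expressions both vanish. By (7) and Markov's inequality,
$$\Pr[\delta(T)>0]\le\binom rs e^{-\alpha ts/l}\le\binom ls e^{-\alpha ts/l}.$$

Let $j=\min\{t,s\}$. Then $2\le j\le(l+1)/2$ and $j>\epsilon l$. Hence
$$\binom lt\binom ls=\binom lj\binom l{j-1}\le\Big(\frac{el}j\Big)^{2j}\le\Big(\frac e\epsilon\Big)^{2j}=4^{-j}e^{\alpha j/8},$$
and
$$\frac{ts}l=\frac{j(l+1-j)}l\ge\max\Big\{\frac74,\frac j2\Big\}\ge\frac34\cdot\frac74+\frac14\cdot\frac j2\ge\frac54+\frac j8 .$$
Each $j$ arises from at most two values of $t$. A union bound therefore gives
$$\Pr[\widetilde G_\alpha\text{ is not $a$-separated}]\le2e^{-5\alpha/4}\sum_{j\ge2}4^{-j}\le e^{-5\alpha/4}.\tag{8}$$

Put $y(\alpha)=\mathbb E(p+q)$. On separated patterns, Lemma 7(b) gives $\mathcal D(p+q)\ge(1-\epsilon)(p+q)$. On all patterns, $\mathcal D(p+q)\ge0$ and $p+q\le2r$. By (7) and (8),
$$y'\le-(1-\epsilon)y+2re^{-5\alpha/4}.$$
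Thus $Y=e^\alpha y$ satisfies $Y'\le\epsilon Y+2re^{-\alpha/4}$. Since $\int_{61}^\infty\epsilon\,\mathrm d\alpha=16\,\epsilon(61)\le2$, Grönwall's inequality gives
$$Y(\alpha)\le e^2\big(2re^{61}+8r\big)\le re^{64}.$$
The lemma follows from $d\le p+q$. ■

*Proof of Theorem 4:* The pattern $G$ of line 2 can be coupled so as to contain $\widetilde G_\alpha$, and each $d_i$ is nonincreasing. By Lemma 11,
$$\mathbb E\Big[|G|+\sum_id_i(G)\Big]\le\alpha\tau+Ne^{64-\alpha}\le(\alpha+1)\tau .$$
By Markov's inequality, a sample is accepted with probability at least $1/(\alpha+2)$. The expected number of samples is thus at most $\alpha+2\le\ln\kappa+67$. By Lemma 3, the output is feasible and has at most $(\alpha+2)\tau$ nonzero entries. The last assertion follows from $\tau\le\mathrm{OPT}_1$. ■

## VII. AN ILLUSTRATIVE EXAMPLE

The guarantees can be compared on the systems of Theorem 2. There $n=\Theta(s^3\ln^2s)$ and $l=l_{\max}=s$, so the ratio guaranteed by [2, Theorem 4] is $n^{1/3+o(1)}$. Theorems 3 and 4 guarantee the ratio $(1/3+o(1))\ln n$. In fact, both algorithms return at most $(1+o(1))s^2\ln s$ nonzero entries, while $\mathrm{OPT}_2\ge s^2\ln s$. On this family their outputs are therefore within a factor $1+o(1)$ of optimal.

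This comparison is asymptotic. The constants in Theorems 3 and 4 have not been optimized, and no simulations are reported. When $l_{\max}$ is small, Proposition 1, applied with only $l_{\max}$ inputs, gives the explicit ratio $\ln\kappa+l_{\max}\ln2+2$.

## VIII. CONCLUSION

For regular descriptor systems with given eigenbases, the sparsest input matrix with any feasible number of inputs can be approximated within $(1+o(1))\ln n$ in deterministic polynomial time. The leading constant is optimal unless P = NP. The worst-case cost of limiting the inputs is a factor $(1+o(1))\ln\kappa$. It remains open whether the ratio $\ln\kappa+O(1)$ of the randomized algorithm can be attained deterministically in polynomial time.

## APPENDIX: SOME TECHNICAL PROOFS

*Proof of Lemma 2:* The constraints with $S=\emptyset$ give $\tau\ge l_{\max}$. If $\rho_i(S_0)=r_i$ for all $i$, then $r_i\le\rho_i(S)+|S_0\setminus S|$ for all $S$, so the indicator vector of $S_0$ is feasible in (2). Taking the nonzero rows of an optimal solution to Problem 1 gives $\tau\le\mathrm{OPT}_1$. Taking the union of one column basis from each mode gives $\tau\le N$. Finally, $N\le\min\{m\,l_{\max},n\}$. ■

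*Proof of Lemma 3:* For each $i$, take an independent matching of size $r_i-d_i$ in $G$. Extend its states to a column basis of $X_i$, and link the $d_i$ new states to distinct unmatched inputs. This is possible since $l\ge r_i$. Let $B_i$ be the zero-one matrix of the extended matching, and let $J_i$ be its set of inputs. The minor of $X_iB_i$ on the columns $J_i$ is nonzero.

The numerical values are chosen as in [3, Theorem 2]. Start with $B=0$. For $i=1,\dots,m$, replace $B$ by $B+tB_i$, choosing $t$ so that the minor of $X_j(B+tB_i)$ on $J_j$ is nonzero for all $j\le i$. This minor is a polynomial in $t$ of degree at most $r_j$. For $j<i$ it is nonzero at $t=0$, and for $j=i$ its coefficient of $t^{r_i}$ is nonzero. Hence some $t\in\{0,\dots,N\}$ works.

The final $B$ is feasible by Lemma 1. Its support lies in the union of the extended matchings, which has at most $|G|+\sum_id_i$ links. ■

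*Proof of Lemma 4:* Alon [15, Theorem 1.3] constructs, for fixed $D$ and $\varepsilon>0$ and all sufficiently large $l$ with $lD$ even, a $D$-regular graph on $l$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+\varepsilon$. The construction takes deterministic polynomial time. With $D=100$ and $\varepsilon=0.1$, this bound is below $20$.

Take the $j$th power of this graph, with $j=\lceil\log_5(1/\eta)\rceil$. Its degree is $100^j\le100\eta^{-3}$, and its normalized adjacency matrix $H$ has nontrivial eigenvalues of absolute value at most $5^{-j}\le\eta$. For $T'=C\setminus\Gamma(T)$,
$$0=\mathbf 1_{T'}^{\mathsf T}H\mathbf 1_T\ge\frac{|T||T'|}l-\eta\sqrt{|T||T'|}.$$
Thus $|T||T'|\le\eta^2l^2$, and $|T|>\eta l$ implies $|T'|\le\eta l$. ■

## REFERENCES

[1] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 3, pp. 249–258, 2014.

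[2] Y. Zhang and W. Zhang, "Sparsest input selection for controllability of singular systems via a two-step greedy algorithm," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2019.2963541.

[3] Y. Zhang and T. Zhou, "Input matrix construction and approximation using a graphic approach," *Int. J. Control*, published online 2018, arXiv:1806.03475.

[4] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time invariant systems," arXiv:2601.08338, 2026.

[5] L. Ballotta *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[6] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, pp. 385–393, 1982.

[7] A. Srinivasan, "New approaches to covering and packing problems," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001.

[8] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, vol. 82, 1998.

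[9] G. Călinescu, C. Chekuri, and J. Vondrák, "Disjoint bases in a polymatroid," *Random Struct. Algorithms*, vol. 35, no. 4, 2009.

[10] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1964.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, 1969.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM Symp. Theory Comput.*, 2014, arXiv:1305.1979.

[15] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021, arXiv:2003.11673.
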